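\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Bounded Systematic Drift for 4WIS4WID Robots with Unknown Wheel Radii and Arbitrary Steering Offsets, and Its Cost in Wheel Travel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
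In this paper, we determine how much of the systematic drift of a four-wheel independently steered and driven (4WIS4WID) robot can be removed by the choice of motion, without calibration or pose feedback. We use the noise-free least-squares kinematic model, with constant parameters and no wheel at the centroid of the layout. If the wheel positions are known, a single open-loop command keeps the robot within a fixed distance of any prescribed path forever, with bounded wheel travel per unit length. The steering offsets may be completely unknown, and the radii may lie anywhere in a given compact positive range. Unknown wheel positions only rotate and scale the path, an effect that no command can avoid. For general reversible tire laws, we give an exact formula for the least worst-case endpoint error in terms of observability from yaw rate. We then study the cost for known wheel positions and small parameter errors of size $\eps$. For a rectangular robot of half-diagonal $R$ that must stay within $W$ of a straight line, the optimal wheel travel per unit length tends to exactly $\sqrt{1+R^2/W^2}$ as $\eps\to0$. Some deliberate wheel slip is necessary, and an arbitrarily small amount suffices for this limit.
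\end{abstract}

\section{INTRODUCTION}

A 4WIS4WID robot has eight actuators for three degrees of freedom. It can choose its heading independently of its path, and it can command wheel velocities that no rigid motion explains. Its motion also depends on sixteen intrinsic parameters. The eight coordinates of the wheels are set when the chassis is built. The four radii and four steering offsets change with load, wear and each homing of the steering axes. Errors in any of them can produce a drift that grows with distance.

The usual remedy is to estimate the parameters. Borenstein and Feng~\cite{Borenstein} use test trajectories, and Censi et al.~\cite{Censi} use an exteroceptive sensor. Lee et al.~\cite{Lee} calibrate a differential drive inside a visual-inertial filter, and Mishra et al.~\cite{Mishra} estimate a steering offset together with LiDAR extrinsics. \'Caran et al.~\cite{Caran} bring online calibration to 4WIS4WID robots. They recover the body twist from all eight wheel constraints by least squares, identify a gauge freedom and several degenerate motions, and leave long distances for future work.

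The effect of a parameter error also depends on the motion. Kelly~\cite{Kelly} showed that first-order odometry errors are moments of the trajectory, which symmetry can cancel. Cancellation to higher order is the subject of composite pulses~\cite{Brown} and of ensemble control, in which one input steers a whole family of systems~\cite{LiKhaneja,Agrachev,Chen,LiZhang}. The closest work to ours is that of Becker and Bretl~\cite{Becker}. They steer a unicycle arbitrarily close to a given position when one unknown constant scales both of its inputs. Becker et al.~\cite{Becker2} treat finitely many robots with different turning rates.

These results concern a finite horizon. Repeating an approximate maneuver accumulates its error, while improving the maneuver makes it longer. They therefore leave open whether the error can stay bounded on an unbounded path at a bounded effort per unit length, and what the least effort is. For a 4WIS4WID robot there is the further question of which of the sixteen parameters have to be estimated at all.

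In this work, we address these questions for noise-free kinematics with constant parameters and a known initial pose. Our contributions are the following.

\begin{itemize}
\item For any compact family of reversible planar robots that are able to turn, we compute the least worst-case endpoint error exactly (Theorem~\ref{thm:drift}). The only obstruction comes from robots that a yaw-rate gyroscope of unknown polarity cannot distinguish.

\item In the model of~\cite{Caran}, with no wheel at the centroid, we show that radii and steering offsets need not be estimated to keep the systematic error bounded (Theorem~\ref{thm:bounded} and Corollary~\ref{cor:main}). The uncertainty need not be small: the robot may not know which way any of its wheels points. Wheel position errors leave only a constant rotation and scaling of the path. Corollary~\ref{cor:tire} gives a version for nonlinear tire laws.

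\item For known wheel positions and small errors $\eps$, we show that any path can be followed within a large enough tolerance $W$ at a relative extra travel of $O(\eps+R/W)$, where $R$ is the size of the layout (Theorem~\ref{thm:cheap}). For a straight path and a rectangular layout, we find the exact optimal cost as $\eps\to0$ (Theorems~\ref{thm:lower} and~\ref{thm:exact}).
\end{itemize}

The results are analytical, and we report no experiments.

\section{4WIS4WID MOTION UNDER UNKNOWN CALIBRATION}

\subsection{Kinematic Model}

We identify the plane with $\CC$ and allow any number $n\ge3$ of wheels. Products and quotients in $\CC^n$ are componentwise. We write $\one=(1,\dots,1)$, $\av z=\frac1n\sum_j z_j$ and $\|z\|=\av{|z|^2}^{1/2}$.

Wheel $j$ has nominal radius $r_j^0$, true radius $r_j$ and steering offset $\delta_{o_j}$. Its servos impose the encoder angle $\delta_{m_j}$ and the drive rate $\omega_{d_j}$. Define the \emph{command} $z$ and the \emph{gain} $g$ by
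\[
z_j=r_j^0\,\omega_{d_j}e^{i\delta_{m_j}},\qquad
g_j=(r_j/r_j^0)\,e^{-i\delta_{o_j}} .
\]
The rolling velocity of wheel $j$ is then $g_jz_j$. We place the body origin at the centroid of the true wheel positions $q\in\CC^n$, so that $\av q=0$. A \emph{robot} is a pair $\theta=(g,q)$, known only to belong to a compact set $\Theta$.

The twist in~\cite[Eq.~(10)]{Caran} minimizes $\|gz-v\one-i\omega q\|$ over $v\in\CC$ and $\omega\in\RR$. It is
\begin{equation}
v_\theta(z)=\av{gz},\qquad
\omega_\theta(z)=\im\av{\bar q g z}/\|q\|^2 .
\label{eq:twist}
\end{equation}
This is also the quasi-static motion under equal isotropic viscous friction at the contacts. The heading and position satisfy
\begin{equation}
\dot\varphi_\theta=\omega_\theta(z),\qquad
\dot x_\theta=e^{i\varphi_\theta}v_\theta(z),
\label{eq:pose}
\end{equation}
with $\varphi_\theta(0)=x_\theta(0)=0$.

The nominal layout is $p\in\CC^n$, with $\av p=0$ and all $p_j\neq0$. We take $R=\|p\|$ as the unit of length. The command $s=ip$ spins the nominal robot in place at unit rate. With the subscript $1$ denoting the nominal robot $(\one,p)$, every command has an orthogonal decomposition
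\begin{equation}
\begin{aligned}
z&=v_1(z)\one+\omega_1(z)s+e_\perp,\\
\|z\|^2&=|v_1(z)|^2+\omega_1(z)^2+\|e_\perp\|^2 .
\end{aligned}
\label{eq:split}
\end{equation}
Here $e_\perp$ is the residual of~\cite{Caran}, written in the body frame. A command has \emph{slip at most $\beta$} if $\|e_\perp\|\le\beta\|z\|$.

Some results need much less than \eqref{eq:twist}. A \emph{reversible family} consists of a compact metric space $\Theta$, a set of commands in $\CC^n$ closed under real multiples, and twists that are continuous in $\theta$ and satisfy
\[
(v_\theta,\omega_\theta)(tz)=t\,(v_\theta,\omega_\theta)(z)\qquad(t\in\RR).
\]
Additivity in $z$ is not assumed, so nonlinear tire laws are allowed.

\subsection{Programs and Path Following}

A \emph{program} is a command signal $z(t)$ that does not depend on $\theta$. It is piecewise constant in Sections~\ref{sec:obs} and~\ref{sec:bounded}, and piecewise continuous in Section~\ref{sec:cost}. Its \emph{travel} is $T(t)=\int_0^t\|z\|$, so steering in place is free.

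For a finite program $P$, let $x(P)$ and $\varphi(P)$ be the final displacement and heading, regarded as functions on $\Theta$. Its \emph{radius} is $\sup_{\theta,t}|x_\theta(t)|$. It is \emph{balanced} if $\varphi(P)\equiv0$. Displacements of balanced programs add under concatenation.

The program $U^{-1}$ runs the negated commands of $U$ in reverse order, and retraces $U$ for every robot. If $P$ is balanced, then so is $UPU^{-1}$, and
\begin{equation}
x(UPU^{-1})=e^{i\varphi(U)}x(P).
\label{eq:conj}
\end{equation}
Its radius is at most the sum of the radii of $U$ and $P$.

For commands $a,b$, put
\[
[a,b]_\theta=i\big(\omega_\theta(a)v_\theta(b)-\omega_\theta(b)v_\theta(a)\big),
\]
and let $E(t)=\int_0^1e^{itu}\dd u$. The \emph{square of side $\tau$} on $(a,b)$ holds $a,b,-a,-b$ for time $\tau$ each. This is the usual bracket maneuver~\cite{Murray}. It is balanced, and adding its four arcs gives the displacement
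\begin{equation}
\tau^2E(\tau\omega_\theta(a))\,E(\tau\omega_\theta(b))\,[a,b]_\theta .
\label{eq:square}
\end{equation}
Exchanging $a$ and $b$ changes the sign.

A \emph{path} is a 1-Lipschitz map $\gamma:[0,\infty)\to\CC$ with $\gamma(0)=0$. A \emph{progress function} is a continuous nondecreasing $\sigma$ with $\sigma(0)=0$ and $\sigma(t)\to\infty$. A program \emph{follows $\gamma$ within $W$} if, for some progress function,
\[
|x_\theta(t)-\gamma(\sigma(t))|\le W\qquad(t\ge0,\ \theta\in\Theta).
\]
Its \emph{travel ratio} is $\limsup_{t\to\infty}T(t)/\sigma(t)$.

\subsection{Two Obstructions}

\begin{proposition}
\label{prop:obstruct}
In model \eqref{eq:twist} the following hold.

(a) For $\mu\in\CC\setminus\{0\}$ and every program, the trajectory of $(\mu g,\mu q)$ is $\mu$ times that of $(g,q)$.

(b) For every program with zero slip, the robots $((1\pm i\eps)\one,p)$ have trajectories $(1\pm i\eps)x_1(t)$.
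\end{proposition}

\begin{proof}
In (a), $\omega$ is unchanged and $v$ is multiplied by $\mu$. In (b), substituting $z=v\one+\omega s$ into \eqref{eq:twist} gives the twist $((1\pm i\eps)v,\omega)$.
\end{proof}

Part (a) is the rotational gauge of~\cite[Lemma~3]{Caran}, together with scale. Part (b) shows that even with a known chassis, commands that nominally roll cannot keep the error bounded on a path that goes to infinity. The commands with $e_\perp\ne0$ have to be used.

\section{OBSERVABILITY AND REMOVABLE DRIFT}
\label{sec:obs}

Consider a reversible family in which no $\omega_\theta$ vanishes identically. Two robots belong to the same \emph{yaw class} if $\omega_{\theta'}=\omega_\theta$ or $\omega_{\theta'}=-\omega_\theta$, as functions of the command. In each class $\cY$, choose a robot $\theta_0$ and write $\omega_\theta=\varsigma(\theta)\omega_{\theta_0}$ with $\varsigma=\pm1$. Let $V_\cY$ be the real span of all functions $[a,b]$ and $i\varsigma[a,b]$ on $\cY$. Distances below are in the supremum norm.

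\begin{theorem}
\label{thm:drift}
For every continuous $f:\Theta\to\CC$,
\begin{equation}
\inf_{P\ \mathrm{balanced}}\ \sup_\Theta|x(P)-f|
=\sup_\cY\ \dist(f|_\cY,V_\cY).
\label{eq:drift}
\end{equation}
Allowing unbalanced programs lowers the left side by at most a constant independent of $f$.
\end{theorem}

\begin{proof}
Fix a class $\cY$ and a command $a$ with $\omega_{\theta_0}(a)\ne0$. For any finite program, \eqref{eq:pose} gives
\[
x(P)=\int\frac{e^{i\varphi_\theta}}{i\omega_\theta(a)}[a,z]_\theta\dd t
+\frac{v_\theta(a)}{i\omega_\theta(a)}\big(e^{i\varphi(P)}-1\big).
\]
On $\cY$, the factor multiplying $[a,z]_\theta$ equals
\[
(\sin\varphi_{\theta_0}-i\varsigma\cos\varphi_{\theta_0})/\omega_{\theta_0}(a),
\]
so the integral lies in $V_\cY$. The last term vanishes if $P$ is balanced, which proves ``$\ge$'' in \eqref{eq:drift}. By compactness, $a$ can be chosen from a fixed finite set with $|\omega_{\theta_0}(a)|$ bounded below. The last term is then uniformly bounded for all $P$. The final assertion therefore follows from \eqref{eq:drift}.

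For ``$\le$'', let $\mathcal A$ be the real span of all functions $e^{i\varphi(U)}$. It is an algebra containing $\cos\varphi(U)$ and $i\sin\varphi(U)$. Let $\mathcal D$ be the closed real span of the products of elements of $\mathcal A$ with brackets $[a,b]$. Repeating small squares approximates any real multiple of a bracket. By \eqref{eq:conj}, every element of $\mathcal D$ is thus a uniform limit of balanced displacements.

The functions $\cos\varphi(U)$ span a real algebra and are constant on classes. They also separate classes, because the second derivatives of $\cos(t\omega_\theta(a)+t'\omega_\theta(b))$ at zero determine all products $\omega_\theta(a)\omega_\theta(b)$. Hence the space of classes is compact Hausdorff. By the Stone--Weierstrass theorem, $\mathcal D$ is invariant under multiplication by continuous real functions on that space.

Every element of $V_\cY$ is the restriction of an element of $\mathcal D$, since $i\sin(t\omega_\theta(a))=i\varsigma\sin(t\omega_{\theta_0}(a))$ on $\cY$. Let $r$ exceed the right side of \eqref{eq:drift}. For each class choose $f_\cY\in\mathcal D$ with $|f-f_\cY|<r$ on $\cY$. The classes throughout which this inequality holds form an open set, because its complement is the image of a compact set. Take a finite partition of unity $\{\chi_\cY\}$ subordinate to these open sets. Then $\sum\chi_\cY f_\cY$ lies in $\mathcal D$ and is within $r$ of $f$.
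\end{proof}

The last step is the classical localization argument for modules of continuous functions (see~\cite{Machado}). Separation of points is used for linear ensembles in~\cite{LiZhangTie}.

Taking $f=Lu$ with $|u|=1$ and $L\to\infty$ shows that the least drift per unit distance in direction $u$ is $\sup_\cY\dist(u,V_\cY)$. It is zero if every class is a single robot with a nonzero bracket. Parameters that a gyroscope could identify can thus be compensated without the gyroscope. Theorem~\ref{thm:drift} does not control the travel or the intermediate positions, which we consider next.

\section{BOUNDED ERROR ON UNBOUNDED PATHS}
\label{sec:bounded}

The accumulated position error is unknown as a number, but it is known as a function of $\theta$. We expand this function in a Fourier series. By \eqref{eq:conj}, one Fourier mode can be cancelled by turning, moving and turning back. High modes need long turns, so they must be corrected rarely, and no robot may wander off during a turn.

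\subsection{Deferred Corrections}

Let $V$ be a finite-dimensional real normed space. For $m\in\ZZ^d$ put $|m|_*=1+\sum_k|m_k|$. For a sequence $f=(f_m)_{m\in\ZZ^d}$ in $V$, put
\[
\|f\|_k=\sum_m|f_m|\,|m|_*^k,\qquad K=d+5 .
\]
We use two standard facts. Shifting the indices by $m$ multiplies $\|f\|_k$ by at most $|m|_*^k$. The Fourier coefficients of a smooth $2\pi$-periodic function $F$ on $\RR^d$ satisfy $\|f\|_k\le C_k\|F\|_{C^{k+d+1}}$.

Let $X$ be a real-linear map from summable sequences to functions on $\Theta$, with $\sup|Xf|\le A\|f\|_0$. Write $c^{(m)}$ for the sequence with the single entry $c$ at index $m$. We need the following hypothesis, with constants $A,\Lambda,\rho$.

\smallskip
\noindent\textbf{(H)} For all $m\in\ZZ^d$ and $c\in V$, some balanced program has displacement $X(c^{(m)}+e)$, where
\[
\|e\|_k\le\tfrac12|c|\,|m|_*^k\qquad(k=0,K).
\]
Its travel is at most $A|c|+\Lambda|m|_*^4$, and its radius is at most $A|c|+\rho$.

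\begin{lemma}
\label{lem:defer}
Assume (H). Let $P_1,P_2,\dots$ be balanced, with $x(P_k)=\Delta_k+Xe_k$ and $\|e_k\|_K\le\alpha$. For every $w>0$ there are finite balanced programs $Q_k$ such that, for all $k$:

(a) the displacement of $P_1Q_1\cdots P_kQ_k$ is within $C(w+\alpha)$ of $\Delta_1+\dots+\Delta_k$;

(b) $Q_k$ has radius at most $C(w+\alpha)+\rho$;

(c) $Q_1,\dots,Q_k$ have total travel at most $2k\alpha(A+\Lambda/w)$.

\noindent The constant $C$ depends only on $A$ and $d$.
\end{lemma}

\begin{proof}
We maintain a sequence $r_k$, with $r_0=0$, such that the displacement in (a) is $\Delta_1+\dots+\Delta_k+Xr_k$. At stage $k$, split $f=r_{k-1}+e_k$ as $f^++f^-$, where $f^+$ contains the entries with
\begin{equation}
|f_m|\ge w\,|m|_*^{-d-1}.
\label{eq:threshold}
\end{equation}
There are finitely many of them because $\|f\|_K<\infty$. Let $Q_k$ run the program in (H) with $c=-f_m$ for each such $m$. Then $r_k=f^-+e'$, where $\|e'\|_j\le\frac12\|f^+\|_j$ for $j=0,K$.

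With $c_d=\sum_m|m|_*^{-d-1}<\infty$, we get
\[
\|r_k\|_0\le c_dw+\tfrac12(\|r_{k-1}\|_0+\alpha).
\]
Hence $\|r_k\|_0\le2c_dw+\alpha$, which gives (a). The radius of $Q_k$ is at most $\frac32A\|f^+\|_0+\rho$, which gives (b).

In the weighted norm,
\[
\|r_k\|_K\le\|r_{k-1}\|_K+\alpha-\tfrac12\|f^+\|_K .
\]
The sum of $\|f^+\|_K$ over the first $k$ stages is therefore at most $2k\alpha$. By \eqref{eq:threshold}, the program for the entry $f_m$ has travel at most $(A+\Lambda/w)|f_m|\,|m|_*^K$. This proves (c).
\end{proof}

Carrying a residual until it crosses a threshold is in the spirit of sigma-delta quantization~\cite{Daubechies}. Here the residual is computed at planning time, and nothing is measured.

\subsection{Turning with Bounded Displacement}

Consider a reversible family and commands $b_1,\dots,b_d$ such that
\[
\zeta(\theta)=\big(\omega_\theta(b_1),\dots,\omega_\theta(b_d)\big)\ne0\qquad(\theta\in\Theta).
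\]
We scale the commands so that $\zeta(\Theta)\subset[-1,1]^d$. Regard the $b_k$ as a basis of a formal space $\RR^d$, and extend $v_\theta$ and $\omega_\theta$ to it real-linearly. Let $V=\bigwedge^2\RR^d$, normed by the sum of the absolute values of the coordinates. The rule $\cB_\theta(a\wedge b)=[a,b]_\theta$ defines a real-linear map $V\to\CC$. We extend it complex-linearly to the complexification $V_\CC$.

A \emph{field} is a smooth map $F$ from a symmetric neighborhood of $\zeta(\Theta)$ into $V_\CC$ with $F(-\zeta)=\overline{F(\zeta)}$. Multiply it by a smooth real even cutoff that equals $1$ on $\zeta(\Theta)$ and has compact support in the domain of $F$ and in $(-\pi,\pi)^d$. The Fourier coefficients $f_m$ of the product lie in $V$ and decay faster than any power. Setting
\begin{equation}
Xf(\theta)=\sum_me^{im\cdot\zeta(\theta)}\,\cB_\theta f_m ,
\label{eq:X}
\end{equation}
we have $Xf(\theta)=\cB_\theta F(\zeta(\theta))$.

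To reach mode $m$ we need a program with final heading $m\cdot\zeta$. Holding each $b_k$ in turn does not suffice, since a command that turns one robot may drive another along a straight line.

\begin{lemma}
\label{lem:turn}
There is a constant $C$ such that, for every $m\in\ZZ^d$, some program $U_m$ has $\varphi(U_m)=m\cdot\zeta$, travel at most $C|m|_*^4$ and radius at most $C$.
\end{lemma}

\begin{proof}
Put $\nu(\zeta)=\sum_k\zeta_kb_k/|\zeta|^2$, so that $\omega_\theta(\nu)=1$ at $\zeta=\zeta(\theta)$. The body point $iv_\theta(\nu)$ has displacement
\[
y=x+iv_\theta(\nu)(e^{i\varphi}-1),\qquad
\dot y=-ie^{i\varphi}\cB_\theta(\nu\wedge z).
\]
The difference $y-x$ is uniformly bounded, and it vanishes at the end of a balanced program. We may therefore measure radii using $y$.

A \emph{step} holds $\pm b_k$ for unit time. It moves $y$ by $\mp iE(\pm\zeta_k)\cB_\theta(\nu\wedge b_k)$ and turns the robot by $\pm\zeta_k$. Let $f$ be the coefficient sequence of
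\[
\pm iE(\mp\zeta_k)\,\nu(\zeta)\wedge b_k ,
\]
which is a field because $\nu$ is odd. Since $e^{it}E(-t)=E(t)$, a balanced program with displacement $Xf$, run after the step, would return $y$ to its starting value. There are only $2d$ such sequences $f$.

We define $U_m$ by induction on $N=|m|_*$. For $N\le N_0$, with $N_0$ fixed below, it consists of the $N-1$ steps whose turns add up to $m\cdot\zeta$. For $N>N_0$, put
\[
M=N^{1/(d+4)},\qquad\tau=N^{-2}.
\]
Use the same steps, and after each one run $U_lS_lU_l^{-1}$ for all $l$ with $|l|_*\le M$, in order of increasing $|l|_*$. For each coordinate $c$ of $f_l$, the program $S_l$ contains $\lfloor|c|/\tau^2\rfloor$ squares of side $\tau$ on the corresponding pair of commands, oriented by the sign of $c$.

By \eqref{eq:square}, $S_l$ has displacement $\cB_\theta f_l+O(\tau|f_l|+\tau^2)$. Its radius is $O(|f_l|+\tau)$ and its travel is $O(|f_l|/\tau)$. There are $O(N)$ indices $l$, and rapid decay gives $\sum_{|l|_*>M}|f_l|=O(N^{-2})$. A step and its corrections together thus move $y$ by $O(N^{-2})$, and all completed steps contribute $O(1/N)$.

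When the correction with index $l$ begins, the part of the current step that remains uncancelled is
\[
O\Big(N^{-2}+\sum_{|l'|_*\ge|l|_*}|f_{l'}|\Big)=O(1/|l|_*).
\]
Let $\rho_m$ and $t_m$ be the radius and travel of $U_m$. For a constant $C_1$ independent of $N_0$ and $m$, we obtain
\begin{align*}
\rho_m&\le C_1/N+\max_{|l|_*\le M}\big(C_1/|l|_*+\rho_l\big),\\
t_m&\le C_1N^3+C_1N^2\max_{|l|_*\le M}t_l .
\end{align*}
The term $l=0$ also covers the motion during the step itself.

Choose $N_0$ so that $N>N_0$ implies $N\ge3M$ and $N\ge2C_1$. Then choose $C_2\ge1$ so that
\begin{equation}
\rho_m\le C_2-2C_1/|m|_*,\qquad t_m\le C_2|m|_*^4
\label{eq:induction}
\end{equation}
whenever $|m|_*\le N_0$. For larger $N$, induction gives
\[
\rho_m\le C_2+C_1/N-C_1/M\le C_2-2C_1/N .
\]
Since $M^4\le N$, it also gives $t_m\le C_1(1+C_2)N^3\le C_2N^4$. Hence \eqref{eq:induction} holds for all $m$.
\end{proof}

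\subsection{Path Following without Calibration}

\begin{theorem}
\label{thm:bounded}
Consider a reversible family and commands $b_k$ with $\zeta\ne0$ on $\Theta$. Suppose that there are fields $F_1,F_i$ and a function $\lambda:\Theta\to\CC$ with
\begin{equation}
\cB_\theta F_u(\zeta(\theta))=\lambda(\theta)\,u\qquad(u\in\{1,i\},\ \theta\in\Theta).
\label{eq:fields}
\end{equation}
Then there is a constant $C$ such that every path $\gamma$ has a program and a progress function satisfying, for all $t$ and $\theta$,
\begin{equation}
\begin{aligned}
|x_\theta(t)-\lambda(\theta)\gamma(\sigma(t))|&\le C,\\
T(t)&\le C(1+\sigma(t)).
\end{aligned}
\label{eq:bounded}
\end{equation}
\end{theorem}

\begin{proof}
We first verify (H) for the map \eqref{eq:X}. Fix a small $\tau_0>0$, and let $c=\sum_{j<k}c_{jk}\,b_j\wedge b_k$. On each pair $(b_j,b_k)$ run $\lceil|c_{jk}|/\tau_0^2\rceil$ equal squares of total signed area $c_{jk}$. Their side is some $\tau_{jk}\le\tau_0$. The travel and radius are $O(1+|c|)$.

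By \eqref{eq:square}, the displacement is $\cB_\theta$ applied to the sum of $c$ and the field
\[
\sum_{j<k}c_{jk}\big(E(\tau_{jk}\zeta_j)E(\tau_{jk}\zeta_k)-1\big)\,b_j\wedge b_k .
\]
With a fixed cutoff, the coefficients of this field have $\|\cdot\|_K$-norm $O(\tau_0|c|)$. This is at most $|c|/2$ if $\tau_0$ is small. Conjugation by $U_m$ shifts all indices by $m$, and Lemma~\ref{lem:turn} supplies the bounds on travel and radius. This proves (H).

Write $\gamma(k)-\gamma(k-1)=a_k+ia_k'$ with $a_k,a'_k$ real. Let $P_k$ be a pause, let $\Delta_k=\lambda\cdot(a_k+ia'_k)$, and let $e_k$ be the coefficient sequence of $-a_kF_1-a_k'F_i$. Then $x(P_k)=0=\Delta_k+Xe_k$, and $\|e_k\|_K$ is bounded independently of $k$ and $\gamma$. Apply Lemma~\ref{lem:defer} with $w=1$, and let $\sigma$ increase from $k-1$ to $k$ during $P_kQ_k$. Parts (a) and (b) bound the error, and part (c) bounds the travel.
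\end{proof}

\begin{corollary}[Arbitrary calibration errors]
\label{cor:main}
In model \eqref{eq:twist}, let $\Theta$ be any compact set of robots with all $g_j\ne0$ and all $q_j\ne0$. Then the conclusion \eqref{eq:bounded} holds with
\begin{equation}
\lambda(\theta)=\|q\|^2\av{\bar p/\bar q},
\label{eq:lambda}
\end{equation}
which does not depend on the radii or the steering offsets. If the wheel positions are known, so that $q=p$, then $\lambda=1$.
\end{corollary}

\begin{proof}
Take for the $b_k$ a real basis of $\CC^n$. Since \eqref{eq:twist} is real-linear in $z$, the formal space is $\CC^n$ itself, viewed as a real space. Put $h=\bar qg/(\|q\|^2\bar p)$. Then $\omega_\theta(z)=\im\av{\bar phz}$, so $h\mapsto\zeta$ is a real-linear isomorphism and $\zeta\neq0$ on $\Theta$. Define
\[
F_u=(ip/h)\wedge(-iu\one/h),
\]
where the products in parentheses are taken in $\CC^n$. This function is $V$-valued, even in $\zeta$, and smooth where all $h_j\ne0$. It is therefore a field. Moreover,
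\begin{gather*}
\omega_\theta(ip/h)=1,\qquad\omega_\theta(-iu\one/h)=0,\\
v_\theta(-iu\one/h)=-iu\av{g/h}=-iu\lambda .
\end{gather*}
These identities give \eqref{eq:fields}.
\end{proof}

The set $\Theta$ may contain all steering offsets in $[0,2\pi]^n$ and all radii in any compact positive range. The chassis supplies both the unit of length and the reference direction. The heading returns exactly to its initial value after every stage.

\begin{remark}
For $q=\mu p$, \eqref{eq:lambda} gives $\lambda=\mu$, the factor forced by Proposition~\ref{prop:obstruct}(a). If all $|p_j|=1$, expanding \eqref{eq:lambda} gives $\lambda=\av{\bar pq}+O(\|q-p\|^2)$. To first order, $\lambda$ is then the similarity that best fits the nominal layout to the true one.
\end{remark}

\begin{corollary}[Nonlinear tire laws]
\label{cor:tire}
Consider a reversible family with $\Theta\subset\RR^N$, and suppose that the twists of $b_1,\dots,b_d$ are smooth in $\theta$ near $\Theta$. Assume that $\zeta$ is injective on $\Theta$ with Jacobian of rank $N$, that $\zeta(\Theta)\cap(-\zeta(\Theta))=\emptyset$, and that no $\cB_\theta$ is zero. Then \eqref{eq:bounded} holds with $\lambda=1$.
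\end{corollary}

\begin{proof}
The expression
\[
u\,\frac{\sum_{j<k}\overline{[b_j,b_k]_\theta}\;b_j\wedge b_k}{\sum_{j<k}|[b_j,b_k]_\theta|^2}\in V_\CC
\]
is smooth in $\theta$, and $\cB_\theta$ maps it to $u$. Since $\zeta$ embeds a neighborhood of $\Theta$, the expression extends to a smooth function of $\zeta$ near $\zeta(\Theta)$. Define it near the disjoint set $-\zeta(\Theta)$ by conjugation. The result is a field satisfying \eqref{eq:fields}.
\end{proof}

This includes the unicycle of~\cite{Becker}, and a differential drive with a known baseline and two independently uncertain radii.

\section{COST IN WHEEL TRAVEL}
\label{sec:cost}

The constants in Section~\ref{sec:bounded} may be large, and the programs may slip heavily. We now use model \eqref{eq:twist} with a known chassis and small errors,
\[
\Theta_\eps=\{(g,p):|g_j-1|\le\eps\text{ for all }j\},\qquad0<\eps<1 .
\]
We write $\eta=g-\one$ and $\omega_\eta(z)=\im\av{\bar p\eta z}$, so that $\omega_g=\omega_1+\omega_\eta$. Let $J(W,\eps)$ be the infimum of the travel ratios of all programs that follow the straight path $\gamma(\sigma)=\sigma$ within $W$.

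\subsection{A Lower Bound}

\begin{theorem}
\label{thm:lower}
For every layout and every $W>0$,
\[
J(W,\eps)\ge\sqrt{(1-\eps)^{-2}+W^{-2}} .
\]
\end{theorem}

\begin{proof}
Let $x_\pm$ be the trajectories for $g=(1\pm\eps)\one$. Their twists are $1\pm\eps$ times the nominal twist, so
\[
x_\pm=(1\pm\eps)\int e^{\pm i\eps\varphi_1}\dd x_1 .
\]
With $y=\im x_1$, it follows that
\[
\re\Big(\frac{x_-}{1-\eps}-\frac{x_+}{1+\eps}\Big)=2\int\sin(\eps\varphi_1)\dd y .
\]
At progress $\sigma$, the left side is at least $2(\eps\sigma-W)/(1-\eps^2)$. Since $|y|\le W$, integration by parts bounds the right side by $2W+2\eps W\int|\omega_1|\dd t$. Hence
\[
\int|\omega_1|\dd t\ge\sigma/W-C_\eps .
\]
The robot $x_-$ also gives $(1-\eps)\int|v_1|\dd t\ge\sigma-W$. By \eqref{eq:split} and the triangle inequality in $\RR^2$,
\[
T^2\ge\Big(\int|v_1|\dd t\Big)^2+\Big(\int|\omega_1|\dd t\Big)^2 .
\]
Divide by $\sigma^2$ and let $\sigma\to\infty$.
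\end{proof}

However small the uncertainty is, the robot must therefore turn on average by at least one radian for each distance $W$ that it advances.

\subsection{Corrections with Small Slip}

Fix $\beta\in(0,1]$ and put $d=2n$. Constants may now depend on $p$ and $\beta$. Complete $s$ to a real basis $s,o_2,\dots,o_d$ of $\CC^n$, orthonormal for $\re\av{\bar ab}$. Put $b_1=s$ and $b_k=s+\beta o_k$ for $k\ge2$. These commands form a basis and have slip at most $\beta$. Since $\omega_1(z)=\re\av{\bar sz}$,
\[
\omega_g(b_k)\ge1-2\eps,\qquad|v_g(b_k)|\le\beta+2\eps .
\]
For $\eps\le\beta/8$, each $\pm b_k$ thus moves every robot on a circle of radius at most $2\beta$. Holding these commands in turn gives, for any $Z\in\CC^n$, a program $U(Z)$ with
\begin{equation}
\varphi(U(Z))=\omega_g(Z)\quad\text{and radius at most }8n\beta .
\label{eq:UZ}
\end{equation}

In this section we use the rescaled variables
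\[
\zeta_k=\omega_\eta(b_k)/(2\eps)\in[-1,1].
\]
Then $\eta/\eps$ is a fixed invertible real-linear function of $\zeta$. We take $V=\CC$ and $Xf=\sum_mf_me^{im\cdot\zeta}$.

We write $O_*(\alpha)$ for a function of $\zeta$ whose derivatives of order at most $K+d+1$, including order zero, are $O(\alpha)$ on $[-2,2]^d$. Multiplying by a cutoff shows that such a function equals $Xe$ on $\Theta_\eps$, with $\|e\|_K=O(\alpha)$.

Any prescribed nominal motion $(\varphi_1,x_1)$ is produced by the zero-slip command $z=\dot\varphi_1s+e^{-i\varphi_1}\dot x_1\one$. Put $D(t)=\int_0^te^{-i\varphi_1}\dd x_1$. The heading error $\psi=\varphi_g-\varphi_1$ and the true position are then
\begin{equation}
\begin{aligned}
\psi&=\varphi_1\,\omega_\eta(s)+\omega_\eta(D\one),\\
x_g&=\av g\int e^{i\psi}\dd x_1+\av{\eta s}\int e^{i(\varphi_1+\psi)}\dd\varphi_1 .
\end{aligned}
\label{eq:gait}
\end{equation}
The program is balanced if $\varphi_1$ and $D$ end at zero.

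For $c\in\CC$, let $G(c)$ be the program on $[0,4\pi]$ with
\[
x_1(t)=ct/(4\pi),\qquad\varphi_1(t)=2\pi-|t-2\pi| .
\]
The nominal robot moves straight while making one full turn in each direction.

\begin{lemma}
\label{lem:local}
The program $G(c)$ is balanced, has travel $\sqrt{|c|^2+16\pi^2}$, and has radius at most $2|c|+4\pi\eps$. If $|c|\le\eps^{-1/2}$, its displacement is $c+O_*(\eps|c|)$.

For small $\eps$, (H) holds with $A=14$, $\Lambda=14/\eps$ and $\rho=9n\beta$, using commands of slip at most $\beta$.
\end{lemma}

\begin{proof}
We have $D(4\pi-t)=-D(t)$, so $D$ ends at zero and has mean zero. The travel follows from \eqref{eq:split}, and the radius from \eqref{eq:gait}.

Write $\psi=\psi_s+\psi_D$ for the two terms of $\psi$ in \eqref{eq:gait}. Both are linear in $\zeta$. The first is $O_*(\eps)$, and the second is $O_*(\eps|c|)$ with time average zero. The time average of $e^{i\psi}$ is therefore
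\[
1+O_*(\eps+\eps^2|c|^2)=1+O_*(\eps).
\]
So the first term of $x_g$ is $c+O_*(\eps|c|)$. The second integral in \eqref{eq:gait} would vanish without $\psi_D$, because $\psi_s$ is a multiple of $\varphi_1$. The second term of $x_g$ is thus $O_*(\eps^2|c|)$.

For (H), let $Z=\sum_km_kb_k/(2\eps)$, so that $\omega_g(Z)=\omega_1(Z)+m\cdot\zeta$. Given $c\ne0$, put $N=\lceil|c|\rceil$. Conjugate $N$ copies of $G(ce^{-i\omega_1(Z)}/N)$ by $U(Z)$. The displacement is $e^{im\cdot\zeta}(c+O_*(\eps|c|))$, which satisfies the error bound in (H) for small $\eps$. The travel is at most $|c|+4\pi N+2(|m|_*-1)/\eps$. The radius is at most $8n\beta+2|c|+4\pi\eps N$. Since $N\le|c|+1$, the stated constants suffice for small $\eps$.
\end{proof}

\begin{theorem}
\label{thm:cheap}
For every $\beta\in(0,1]$ there are $\eps_0,C>0$, depending on $p$ and $\beta$, with the following property. If $\eps\le\eps_0$ and $W\ge C$, then every path can be followed within $W$ on $\Theta_\eps$, with slip at most $\beta$ and travel ratio at most
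\[
1+C(\eps+1/W).
\]
\end{theorem}

\begin{proof}
Let $w\ge1$ and $\ell=\min(w,\eps^{-1/2})$. Put
\[
\Delta_k=\gamma(k\ell)-\gamma((k-1)\ell),\qquad P_k=G(\Delta_k).
\]
By Lemma~\ref{lem:local}, Lemma~\ref{lem:defer} applies with $\alpha=O(\eps\ell)$. Let $\sigma$ advance by $\ell$ during each $P_k$. The error is $O(w)$ at all times. The travel ratio is at most
\[
1+\frac{8\pi^2}{\ell^2}+O(\eps)\Big(1+\frac1{\eps w}\Big)=1+O\Big(\eps+\frac1w\Big).
\]
Take $w$ to be a small fixed multiple of $W$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that $J(W,\eps)-1$ is of exact order $\eps$ when $\eps$ is small and $W\ge1/\eps$.

\subsection{The Optimal Gait}

\begin{theorem}
\label{thm:exact}
Suppose that all wheels are at the same distance from their centroid, as in any rectangular layout. Then, for every $W>0$,
\begin{equation}
\lim_{\eps\to0^+}J(W,\eps)=\sqrt{1+W^{-2}} .
\label{eq:exact}
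\end{equation}
The limit is unchanged if the slip is restricted by any fixed positive bound.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, fix $a\in(0,W)$ and a positive even integer $N$. Let $H$ be the zero-slip program with the following nominal motion $x_1=\xi+iy$:
\begin{enumerate}
\item translate by $-ia$;
\item turn from $0$ to $2\pi N$, increasing $\xi$ by $a$ per radian;
\item translate by $2ia$;
\item turn back to $0$, increasing $\xi$ by $a$ per radian;
\item translate by $-ia$.
\end{enumerate}
The nominal advance is $\ell=4\pi Na$, and the travel is $\ell\sqrt{1+a^{-2}}+4a$.

In phases 1, 3 and 5 we have $D=iy$. In phases 2 and 4 we have $D=-ia(2-e^{-i\varphi_1})$ and $D=ia(2-e^{-i\varphi_1})$, respectively. Hence $H$ is balanced, and
\begin{gather*}
\int D\dd\xi=\int D\dd y=0,\\
\int\varphi_1\dd\xi=\pi N\ell,\qquad\int\varphi_1\dd y=\ell .
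\end{gather*}
Since all $|p_j|=1$, we also have $\omega_\eta(s)=\re\av\eta$ and $\omega_\eta(p)=\im\av\eta$.

Expand \eqref{eq:gait} to first order in $\eta$, using $\int e^{i\varphi_1}\dd\varphi_1=0$. This gives
\begin{align*}
x(H)&=\ell+\ell\av\eta+i\int\psi\dd x_1+O_*(\eps^2)\\
&=\ell+\ell\av\eta+\ell(i\pi N-1)\re\av\eta+O_*(\eps^2)\\
&=\ell\big(1+i\,\omega_\eta(p+\pi Ns)\big)+O_*(\eps^2).
\end{align*}
The first-order error in distance has cancelled, and only an error in direction remains.

To remove it, let $U=U(-p-\pi Ns)$. Its nominal turn is $-\pi N\in2\pi\ZZ$, so
\[
e^{i\varphi(U)}=e^{-i\omega_\eta(p+\pi Ns)} .
\]
For any fixed integer $M\ge1$, \eqref{eq:conj} now shows that $P=UH^MU^{-1}$ has displacement $M\ell+O_*(\eps^2)$. The implied constants depend on $a,N,M,\beta$, but not on $\eps$.

Apply Lemma~\ref{lem:defer} with $P_k=P$, $\Delta_k=M\ell$, $\alpha=O(\eps^2)$ and a fixed $w>0$. Let $\sigma$ advance with $\xi$ during the copies of $H$, and stay constant otherwise. During $H^M$, every robot follows the nominal motion up to $O(\eps)$, starting from the point reached by $U$. By \eqref{eq:UZ} and Lemma~\ref{lem:defer}(a),(b), the error is always at most
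\[
a+9n\beta+C'w+O(\eps),
\]
where $C'$ depends only on $n$. Choose $\beta$ and $w$ so that $a+9n\beta+C'w<W$. The error is then below $W$ for small $\eps$, and $\beta$ can be as small as we wish.

By Lemma~\ref{lem:defer}(c), the corrections add an average travel of $O(\eps^2)(1+1/(\eps w))=O(\eps)$ per stage. The travel $T_U$ of $U$ is independent of $M$ and $\eps$. Therefore
\[
\limsup_{\eps\to0}J(W,\eps)\le\sqrt{1+a^{-2}}+\frac1{\pi N}+\frac{2T_U}{M\ell}.
\]
Let $M\to\infty$, then $N\to\infty$, and finally $a\to W$.
\end{proof}

In phases 2 and 4 the instantaneous center of rotation lies on the path. The chassis rolls along the line like a wheel of radius $a$, first on one side and then on the other.

In physical units, \eqref{eq:exact} equals $\sqrt{1+R^2/W^2}$. The nominal layout in~\cite{Caran} has $R\approx0.159$\,m. The limiting extra travel is then $4.9\%$ for $W=0.5$\,m and $1.3\%$ for $W=1$\,m. An exactly calibrated robot needs no extra travel, so the optimal cost is discontinuous at $\eps=0$. Table~\ref{tab:summary} collects the results.

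\begin{remark}
Random errors are not removed. Suppose that a program follows $\gamma$ within $W$, and add to the heading the noise $\kappa B_{T(t)}$, where $B$ is a standard Brownian motion. The position becomes $\int e^{i\kappa B_T}\dd x_\theta$. An ideal path follower with the same heading noise reaches $\int e^{i\kappa B_T}\dd(\gamma\circ\sigma)$. Integration by parts and It\^o's isometry bound the root-mean-square distance between the two by
\[
W\big(1+\kappa\sqrt T+\kappa^2T/2\big).
\]
The calibration error therefore contributes $O(W)$ for as long as the heading variance $\kappa^2T$ is at most of order one.
\end{remark}

\begin{table}[t]
\centering
\caption{Systematic position error in model \eqref{eq:twist}.}
\label{tab:summary}
\begin{tabular}{p{0.46\columnwidth}p{0.43\columnwidth}}
\toprule
\textbf{Setting} & \textbf{Result}\\
\midrule
Compact uncertainty in all intrinsics, $g_j,q_j\neq0$ & Bounded error about $\lambda\gamma$\\
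Known positions, arbitrary offsets, radii in a compact range & Bounded error about $\gamma$\\
$\Theta_\eps$, zero slip & Error at least linear in the distance from the start\\
$\Theta_\eps$, small slip, small $\eps$, large $W$ & Error $W$ at travel ratio $1+O(\eps+R/W)$\\
$\Theta_\eps$, rectangle, straight path, $\eps\to0$ & Optimal travel ratio $\sqrt{1+R^2/W^2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION AND FUTURE WORK}

We have shown that, in the least-squares model of a 4WIS4WID robot, motion alone can keep the systematic error due to wheel radii and steering offsets bounded on every path. Uncertain wheel positions leave a rotation and scaling of the path. For general reversible robots, the drift that cannot be removed is determined by the classes of robots that yaw rate does not distinguish. For a rectangular robot on a straight path, the cost of a tolerance $W$ tends to $\sqrt{1+R^2/W^2}$ as the uncertainty vanishes.

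The proofs assume constant parameters, exact reversibility and free steering in place. For large errors they also rely on the tire model far from pure rolling. Future work should determine the optimal cost at fixed $\eps$ and for curved paths, and test the gait of Theorem~\ref{thm:exact} on tires with hysteresis.

\end{document}
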